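# A Short Proof of the Cube-root Limit for Isotonized Current Status Estimators with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the limit theorems of van der Vaart and van der Laan (2006) for estimators of a survival probability from current status data with covariates. The isotonized estimator minimizes a convex function, and its limit law follows by comparing two values of that function. No switch relation, argmax theorem or rate theorem is used. The hypotheses are the original ones: coarsening at random, a monitoring density bounded away from zero and infinity, local smoothness, a negative derivative of the survival function, and entropy, consistency and bias conditions on the preliminary estimators. We make explicit two requirements that the original proofs use. The bias conditions must carry a weight, without which the theorems are false. The smoothed isotonic estimator also needs bounds on the preliminary estimators slightly beyond the interval of isotonization.

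## 1 Introduction

A current status observation consists of a monitoring time $C$, the indicator $\Delta=1\{T\le C\}$ that an event has happened by then, and a covariate $L$. From $n$ independent observations one wishes to estimate $S(t)=\mathrm P(T>t)$ at a given $t>0$.

Van der Vaart and van der Laan (2006), henceforth VL, estimate the primitive of $S$ by a doubly robust estimating equation and take the slope $\hat S_{n,0}(t)$ of its least concave majorant. Their main result, Theorem 2.2, says that under the conditions recalled in Section 2,

$$
n^{1/3}\big(\hat S_{n,0}(t)-S(t)\big)\rightsquigarrow -S'(t)\operatorname*{argmax}_{u\in\mathbb R}\big\{\sigma Z_0(u)+\tfrac12S'(t)u^2\big\},\tag{1.1}
$$

where $Z_0$ is two-sided Brownian motion. Their Theorems 2.1, 2.3 and 3.1 treat smoothing, smoothing followed by isotonization, and time-dependent covariates. We prove all four and keep their numbers.

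VL follow Groeneboom (1985) in switching from the slope to the location of a maximum. This takes five lemmas on concave and upper semi-continuous majorants, two applications of a rate theorem for M-estimators, and the argmax theorem, which needs a unique maximizer in the limit. They also use a central limit theorem for changing classes of functions and an interpolation bound for the entropy of integrated classes.

Westling and Carone (2020) develop the route through the switch relation and the argmax theorem into a general theory. Cattaneo, Jansson and Nagasawa (2024) amend the switch relation used there and prove continuity of the limiting distribution function. Anevski and Hössjer (2006) instead prove a truncation theorem for the majorant and give a condition under which the continuous mapping theorem applies to its slope. These general theorems start from local weak convergence and a tail bound, which for the present estimator still have to be verified.

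We shorten both that verification and the passage to the slope.

- The rescaled estimator minimizes the convex function $m_n(x)=\sup_u\{W_n(u)-xu\}$, where $W_n$ is the localized primitive. It suffices to compare two values of $m_n$, and a supremum is a Lipschitz functional of the path. So $W_n$ need not be semi-continuous or attain its supremum. Uniqueness of the limiting maximizer is a consequence of the argument, and continuity of its law is not needed.
- For the integral term of the estimating function we bound the empirical process at each fixed time and integrate afterwards. Integrated classes do not occur.
- Theorem 2.1 holds for signed kernels and thereby gives the finite-dimensional limits for Theorem 2.2. Theorem 2.3 follows by convolution.

Beyond elementary facts on weak convergence, we use Lindeberg's theorem, the usual criterion for convergence in $\ell^\infty$, and Dudley's bound (5.1).

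Several ingredients are borrowed. The duality between slopes and minimizers of the conjugate is classical (Rockafellar, 1970, Theorem 23.5), and Balabdaoui et al. (2011) use it to prove the switch relation. Obtaining limit laws of minimizers from convexity is the method expounded by Hjort and Pollard (1993). Pimentel (2014) proves uniqueness of maximizers by linear perturbation of the maximum. The expansion (2.4) and the shift argument in Lemma 4.1 are as in VL. Our tail estimate is an integral form of the shell argument of Kim and Pollard (1990, Lemma 4.1). Lemma 5.1 is a crude version of an inequality of van der Vaart and Wellner (2011), proved by their device of passing to squares.

Our statements differ from the printed ones in two respects. The bias conditions are imposed on the remainder that VL's proofs actually bound, which contains a factor $1/g_n$. Section 2.4 shows that this correction is necessary. In Theorem 2.3 we state a boundedness requirement that VL use tacitly.

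Section 2 treats covariate vectors and Section 3 covariate processes. Sections 4 and 5 each prove one lemma, independently of the earlier sections.

Throughout, $b=n^{-1/3}$. The kernel $k$ is a bounded, mean-zero probability density on $[-1,1]$, with distribution function $K$ and $\bar K=1-K$. We write $P$ for the law of $(C,\Delta,L)$, $\mathbb P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The symbol $\rightsquigarrow$ denotes weak convergence, and $\lesssim$ an inequality up to a constant independent of $n$. As in VL, classes of functions are taken to be suitably measurable; pointwise measurability suffices.

## 2 Time-independent Covariates

Let $T$ and $C$ be conditionally independent given $L\in\mathbb R^p$. Let $I\subset[0,\infty)$ be a compact interval with $t$ in its interior. Write $F(c\mid l)=\mathrm P(T\le c\mid L=l)$ and $\bar F=1-F$, and let $g(c\mid l)$ be the conditional density of $C$ on $I$.

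The symbol $E_L$ means integration over $L$ with all estimators held fixed. Functions written under it without arguments are evaluated at $(c\mid L)$. The model enters the proofs only through the identities

$$
S(c)=E_L\bar F,\qquad P\phi=\int_I E_L\Big[\big(F\,\phi(c,1,L)+\bar F\,\phi(c,0,L)\big)g\Big]\,dc,\tag{2.1}
$$

the second for bounded measurable $\phi$ that vanish for $c\notin I$. The estimators are built from preliminary estimators $F_n,g_n$ and the function

$$
\psi(F,g,r)(c,\delta,l)=r(c)\,\frac{F(c\mid l)-\delta}{g(c\mid l)}+\int_0^\infty r(s)\bar F(s\mid l)\,ds.\tag{2.2}
$$

Let $F_\infty$, with values in $[0,1]$, and $g_\infty$ be fixed functions, which will be the limits of $F_n$ and $g_n$. We make two standing assumptions.

**(A)** $S$ is differentiable at $t$. The functions $F,F_\infty,g,g_\infty$ are continuous at $c=t$ for every $l$. The functions $g,g_\infty$ are bounded away from zero and infinity on $I\times\mathbb R^p$.

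**(B)** On events $\Omega_n$ of probability tending to one, the restrictions of $F_n$ and $g_n$ to $I\times\mathbb R^p$ lie in deterministic classes $\mathcal F_n$ and $\mathcal G_n$, with values in $[0,1]$ and $[\eta,1/\eta]$ respectively, for a fixed $\eta>0$. For some $V\in(0,2)$, the $L_2(Q)$-entropies of both classes at radius $\varepsilon$ are $\lesssim\varepsilon^{-V}$, uniformly in finitely discrete probability measures $Q$.

We argue on $\Omega_n$. All expectations over the sample that involve $F_n$ or $g_n$ are restricted to $\Omega_n$. Put

$$
h_n=\frac{F_n(c\mid l)-\delta}{g_n(c\mid l)},\qquad R_n(c)=E_L\frac{(F_n-F)(g-g_n)}{g_n},\qquad e_n(c)=(\mathbb P_n-P)F_n(c\mid\cdot),
$$

and define $h_\infty$ like $h_n$, from $F_\infty$ and $g_\infty$. For a bounded measurable $\rho$ such that $r(c)=\rho((c-t)/b)$ vanishes off $I$, set

$$
W_n[\rho]=b^{-2}\Big(\mathbb P_n\psi(F_n,g_n,r)-S(t)\int r\Big).\tag{2.3}
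$$

By (2.1), $P(rh_n)=\int r\,E_L[(F_n-F)g/g_n]\,dc$ and $\mathbb P_n\bar F_n(c\mid\cdot)=S(c)-E_L(F_n-F)-e_n(c)$. Since $n^{-1/2}=b^{3/2}$, it follows that

$$
W_n[\rho]=\underbrace{b^{-1/2}\,\mathbb G_n(rh_n)}_{Y_n[\rho]}
+\underbrace{\int\rho(y)\frac{S(t+by)-S(t)}b\,dy}_{D_n[\rho]}
+\underbrace{b^{-2}\int r\,(R_n-e_n)\,dc}_{B_n[\rho]}.\tag{2.4}
$$

Call a class of functions *small* if it is uniformly bounded and obeys the entropy bound in (B). By the elementary rules in Section 5, $1_Ih_n$ lies in a deterministic small class, and smallness survives differences and multiplication by indicators of intervals in $c$. Thus Lemma 5.1 applies to all the empirical processes below.

Let $J_v=\{c\in I:|c-t|\le vb\}$, so that $P(C\in J_v)\lesssim vb$. Inequality (5.2) for the class of sections $\{f(c\mid\cdot):f\in\mathcal F_n\}$ gives $\mathrm E|e_n(c)|\lesssim n^{-1/2}$, uniformly in $c\in I$. By Fubini's theorem,

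$$
\mathrm E\,b^{-2}\int_{J_v}|e_n|\,dc\lesssim v\sqrt b,\qquad v>0.\tag{2.5}
$$

### 2.1 Smoothing

The local conditions on the preliminary estimators are

$$
\int_{J_M}E_L\big[(F_n-F_\infty)^2+(g_n-g_\infty)^2\big]\,dc=o_P(b),\tag{2.6}
$$

$$
\int_{J_M}|R_n|\,dc=o_P(b^2).\tag{2.7}
$$

Let $\sigma^2=\sigma^2(t)$, where

$$
\sigma^2(c)=E_L\Big[\big(F\bar F+(F-F_\infty)^2\big)\frac g{g_\infty^2}\Big].\tag{2.8}
$$

**Theorem 2.1** *Suppose that (A) and (B) hold, and that (2.6)–(2.7) hold for a given $M>0$. Then for every bounded measurable $\rho$ that vanishes outside $[-M,M]$,*

$$
W_n[\rho]\rightsquigarrow N\Big(S'(t)\int y\rho(y)\,dy,\ \sigma^2\int\rho^2\Big).
$$

*In particular, the estimator $S_{n,\beta}(t)=\mathbb P_n\psi\big(F_n,g_n,k((\cdot-t)/\beta)/\beta\big)$ with bandwidth $\beta=Mb$ satisfies $n^{1/3}(S_{n,\beta}(t)-S(t))\rightsquigarrow N(0,M^{-1}\sigma^2\int k^2)$.*

**Proof.** Differentiability gives $D_n[\rho]\to S'(t)\int y\rho(y)\,dy$. By (2.5) and (2.7), $B_n[\rho]=o_P(1)$.

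On $I$ we have $|h_n-h_\infty|\lesssim|F_n-F_\infty|+|g_n-g_\infty|$. As $g$ is bounded, (2.6) gives $Pr^2(h_n-h_\infty)^2=o_P(b)$. Inequality (5.3), with $q$ a fixed multiple of $b$ and $\varepsilon$ arbitrarily small, now shows that $\mathbb G_n\big(r(h_n-h_\infty)\big)=o_P(\sqrt b)$.

What remains is $b^{-1/2}\mathbb G_n(rh_\infty)$. This is a sum of independent centred variables bounded by a multiple of $(nb)^{-1/2}\to0$. By (2.1) its variance is $\int\rho^2(y)\sigma^2(t+by)\,dy+O(b)$, which tends to $\sigma^2\int\rho^2$ by (A) and dominated convergence. Lindeberg's theorem gives the first assertion. For the second, take $\rho(y)=k(y/M)/M$. ∎

### 2.2 Isotonization

Let $\mathbb S_{n,0}(s)=\mathbb P_n\psi(F_n,g_n,1_{[0,s)})$, and let $\hat S_{n,0}(t)$ be the left derivative at $t$ of its least concave majorant on $I$. Since the majorant depends on the whole interval, two more conditions on the bias are imposed. For some $d_0>0$ with $[t-d_0,t+d_0]\subset I$,

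$$
\mathrm E\int_{t-d}^{t+d}|R_n|\,dc\lesssim b\,(d\vee b),\qquad 0<d\le d_0,\tag{2.9}
$$

$$
\int_I|R_n|\,dc=o_P(1).\tag{2.10}
$$

**Theorem 2.2** *Suppose that (A), (B), (2.9) and (2.10) hold, that (2.6)–(2.7) hold for every $M$, and that $S'(t)<0$. Then the maximizer in (1.1) is almost surely unique, and (1.1) holds.*

**Proof.** For $u\in U_n=(I-t)/b$ let $\rho_u=1_{(-\infty,u)}-1_{(-\infty,0)}$. Write $W_n(u)=W_n[\rho_u]$, and similarly for $Y_n,D_n,B_n$. Then

$$
W_n(u)=b^{-2}\big(\mathbb S_{n,0}(t+ub)-\mathbb S_{n,0}(t)-S(t)ub\big),\tag{2.11}
$$

so the left side of (1.1) is the left derivative at $0$ of the least concave majorant of $W_n$. We check the two hypotheses of Lemma 4.1 for $W(u)=\sigma Z_0(u)+\frac12S'(t)u^2$.

(1). *Convergence on $[-M,M]$.* We have $\int y\rho_u(y)\,dy=u^2/2$ and $\int\rho_u\rho_v=\mathrm EZ_0(u)Z_0(v)$. Theorem 2.1, applied to linear combinations of the $\rho_u$, therefore shows that the finite-dimensional laws of $W_n$ converge to those of $W$.

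Uniformly on $[-M,M]$, $D_n(u)\to\frac12S'(t)u^2$, and $B_n(u)=o_P(1)$ by (2.5) and (2.7). Moreover $Y_n(u)-Y_n(v)=b^{-1/2}\mathbb G_nf$, where $f$ lies in a small class, vanishes for $c\notin J_M$, and has $Pf^2\lesssim b|u-v|$. By (5.3),

$$
\lim_{\varepsilon\downarrow0}\limsup_n\ \mathrm E\sup_{|u|,|v|\le M,\ |u-v|<\varepsilon}|Y_n(u)-Y_n(v)|=0.
$$

Finite-dimensional convergence and asymptotic equicontinuity in probability imply weak convergence in $\ell^\infty[-M,M]$ (van der Vaart, 1998, Theorem 18.14). Hence $W_n\rightsquigarrow W$ there.

(2). *Tails.* There is $\kappa>0$ with $(S(c)-S(t))/(c-t)\le-4\kappa$ on $I\setminus\{t\}$. This holds near $t$ because $S'(t)<0$, and extends to the bounded interval $I$, with a smaller $\kappa$, because $S$ is monotone. Thus $D_n(u)\le-2\kappa u^2$ on all of $U_n$.

Let $\omega_n(v)=\sup\{|Y_n(u)+B_n(u)|:u\in U_n,\ |u|\le v\}$. By (5.2) and (2.5), for $v\ge1$,

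$$
\omega_n(v)\le\xi_n(v)+b^{-2}\int_{J_v}|R_n|\,dc,
$$

where $\xi_n(v)\ge0$ and $\mathrm E\xi_n(v)\lesssim\sqrt v+v\sqrt b\lesssim v$. So (2.9) gives $\mathrm E\omega_n(v)\lesssim v$ for $1\le v\le d_0/b$. Taking $v=|I|/b$ and using (2.10) gives $b^2\omega_n(\infty)=o_P(1)$. Because $\omega_n$ is nondecreasing, for fixed $M\ge1$ and large $n$,

$$
\sup_{v\ge M}\frac{\omega_n(v)}{v^2}\le2\int_M^\infty\frac{\omega_n(v)}{v^3}\,dv
\le2\int_M^{d_0/b}\frac{\omega_n(v)}{v^3}\,dv+\frac{b^2\omega_n(\infty)}{d_0^2}.
$$

The first term on the right has mean $\lesssim1/M$, and the second is $o_P(1)$. Hence, outside an event of probability $O(1/M)+o(1)$, we have $W_n(u)\le-\kappa u^2$ for all $u\in U_n$ with $|u|\ge M$. Together with (1) this gives

$$
\sup_{u\in U_n}\big(W_n(u)+\kappa u^2\big)=O_P(1).\tag{2.12}
$$

Lemma 4.1, with $Z=\sigma Z_0$ and $a=-S'(t)$, completes the proof. ∎

### 2.3 Isotonization and Smoothing

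Let $\mathbb S_{n,b}(s)=\mathbb P_n\psi\big(F_n,g_n,\bar K((\cdot-s)/b)\big)$, and let $\hat S_{n,b}(t)$ be the left derivative at $t$ of its least concave majorant on $I$. This estimator involves $F_n$ and $1/g_n$ up to distance $b$ outside $I$, so they must be controlled there too. Define

$$
Z_K(u)=\int\big(Z_0(u+y)-Z_0(y)\big)k(y)\,dy=\int\big(K(s)-K(s-u)\big)\,dZ_0(s).
$$

This is a continuous centred Gaussian process with stationary increments and variance $\int(K(s+u)-K(s))^2ds$. Like $Z_0$, it is almost surely $o(u^2)$ at infinity.

**Theorem 2.3** *In the setting of Theorem 2.2, suppose that on $\Omega_n$ the bounds $0\le F_n\le1$ and $g_n\ge\eta$ hold for all $c\ge0$ within distance $b$ of $I$. Then (1.1) holds with $\hat S_{n,b}$ and $Z_K$ in place of $\hat S_{n,0}$ and $Z_0$.*

**Proof.** Set $\mathbb S_{n,0}(s)=0$ for $s<0$, and extend $W_n$ by (2.11) to $U_n+[-1,1]$. On each of the two added intervals, $W_n$ oscillates by at most $b^{-2}(\pi_n/\eta+2b)$, where $\pi_n=o_P(1)$ is the fraction of the $C_i$ within distance $b$ of an endpoint of $I$. This is $o_P(u^2)$, because $|u|\gtrsim1/b$ there. So (2.12) holds on the larger interval, with $\kappa/2$ in place of $\kappa$.

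Since $\psi$ is linear in $r$, we have $\mathbb S_{n,b}(s)=\int\mathbb S_{n,0}(s+by)k(y)\,dy$. The analogue of (2.11) for $\mathbb S_{n,b}$ is therefore

$$
W_n^K(u)=\int\big(W_n(u+y)-W_n(y)\big)k(y)\,dy.
$$

By step (1), continuous mapping and $\int yk(y)\,dy=0$, this converges weakly on compacta to $\sigma Z_K(u)+\frac12S'(t)u^2$. It also inherits the bound (2.12), with $\kappa/2$, because $\int(u+y)^2k(y)\,dy\ge u^2$ and $\int W_n(y)k(y)\,dy=O_P(1)$. Now apply Lemma 4.1. ∎

### 2.4 The Bias Conditions

This subsection compares hypotheses and is not used in the proofs.

VL print their conditions (2.5) and (2.12)–(2.14) with the integrand $|E_L(F_n-F)(g_n-g)|$, and use them as bounds on $|R_n|$. If the absolute value is placed inside the expectation, their conditions imply ours, since

$$
|R_n|\le\eta^{-1}E_L|(F_n-F)(g_n-g)|.
$$

If it is left outside and the factor $1/g_n$ is omitted, the conclusions fail. Let $T,C,L$ be independent, with $T$ and $C$ uniform on $[0,1]$ and $L=\pm1$ with equal probabilities. Take $t=1/2$ and $I=[1/4,3/4]$. Let $F_n(c\mid l)=F_\infty(c\mid l)=(c+1/4)\wedge1$. Let $g_n(c\mid l)=g_\infty(c\mid l)$ equal $1+l/2$ on $I$ and $1-l/2$ on $[0,1]\setminus I$. Then on $I$,

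$$
E_L(F_n-F)(g_n-g)=0,\qquad R_n=\tfrac14\Big(\tfrac12\big(\tfrac23+2\big)-1\Big)=\tfrac1{12}.
$$

All the printed hypotheses hold. However, by (2.4) the kernel estimator tends to $S(t)+1/12$. The increments of $\mathbb S_{n,0}$ and $\mathbb S_{n,b}$ converge uniformly on $I$ to those of a primitive of $S+1/12$, which is concave and differentiable. So both isotonized estimators tend to $S(t)+1/12$ as well.

The other conditions in (A) and (B) are no stronger than those of VL. In particular, taking $F_\infty$ with values in $[0,1]$ loses nothing. Truncation to $[0,1]$ preserves (2.6), and by Fatou's lemma it leaves $F_\infty(t\mid L)$ unchanged almost surely.

## 3 Time-dependent Covariates

Now let $L$ be a càdlàg process in $\mathbb R^p$, and let $L^c$ be the process stopped at $c$. Assume coarsening at random: the conditional density $g(c\mid L)$ of $C$ given $(T,L)$ is a function of $(c,L^c)$. Let $F(c\mid L)$ be a jointly measurable version of $\mathrm P(T\le c\mid L^c)$. The functions $F_n,g_n,F_\infty,g_\infty$ are also to depend on $(c,l)$ only through $(c,l^c)$. All definitions and conditions of Section 2 are read with the path space in place of $\mathbb R^p$.

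**Theorem 3.1** *In this model, Theorems 2.1, 2.2 and 2.3 remain true under their respective hypotheses.*

**Proof.** Clearly $S(c)=E_L\bar F$. Let $\phi(c,\delta,l)$ be bounded, vanish for $c\notin I$, and depend on $l$ only through $l^c$. Conditioning on $(T,L)$ gives

$$
P\phi=\int_I\mathrm E\big[\phi(c,1\{T\le c\},L)\,g(c\mid L)\big]\,dc.
$$

Conditioning the integrand on $L^c$ gives (2.1). Section 2 applies (2.1) only to functions of this kind, and uses no other property of the model or of the space in which $L$ takes its values. ∎

As in VL, the second term of (2.2) involves $F_n(s\mid L)$ for times $s$ after $C$. The theorem holds for the statistics so defined. Computing them from $(C,\Delta,L^C)$ alone requires these values to be available, as they are when $F_n$ uses only baseline covariates.

## 4 Concave Majorants

The next lemma takes us from the local process to the slope of its majorant.

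**Lemma 4.1** *Let $Z$ be a continuous process on $\mathbb R$ with stationary increments, $Z(0)=0$, and $Z(u)=o(u^2)$ almost surely as $|u|\to\infty$. Let $W(u)=Z(u)-au^2/2$ with $a>0$. Let $W_n$ be processes with bounded paths and $W_n(0)=0$, defined on compact intervals $U_n$ that increase to $\mathbb R$. Suppose that*

1. *$W_n\rightsquigarrow W$ in $\ell^\infty[-M,M]$ for every $M$;*
2. *$\sup_{u\in U_n}(W_n(u)+\kappa u^2)=O_P(1)$ for some $\kappa>0$.*

*Then $W$ almost surely has a unique maximizer $\hat u$. The left derivative $X_n$ at $0$ of the least concave majorant $\tilde W_n$ of $W_n$ satisfies $X_n\rightsquigarrow a\hat u$.*

**Proof.** Consider the convex functions

$$
m_n(x)=\sup_{u\in U_n}\{W_n(u)-xu\},\qquad m(x)=\max_{u\in\mathbb R}\{W(u)-xu\}.
$$

The tangent $u\mapsto\tilde W_n(0)+X_nu$ lies above $W_n$, and for each $x$ the line $u\mapsto m_n(x)+xu$ is a concave majorant of $W_n$. Hence

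$$
m_n(X_n)\le\tilde W_n(0)\le m_n(x),
$$

so $X_n$ minimizes $m_n$.

For fixed $x$ and $y$ we have $(m_n(x),m_n(y))\rightsquigarrow(m(x),m(y))$. Indeed, if all suprema are restricted to $[-M,M]$, this follows from the first hypothesis by continuous mapping. By the second hypothesis and $W_n(0)=0$, the restriction changes $m_n(x)$ or $m_n(y)$ with a probability whose limit superior in $n$ tends to zero as $M\to\infty$. The growth condition on $Z$ gives the same for $m$.

Let $\hat u_x$ be the largest maximizer of $W(u)-xu$. At $u=v-x/a$ this function equals $Z(v-x/a)-av^2/2+x^2/(2a)$. By stationarity of the increments, $\hat u_x$ therefore has the law of $\hat u_0-x/a$.

Now take $x<y$. If $m_n(x)<m_n(y)$, then convexity forces $X_n<y$. If $\hat u_x<0$, then $m(y)\ge W(\hat u_x)-y\hat u_x>m(x)$. The portmanteau theorem gives

$$
\liminf_n\mathrm P(X_n<y)\ge\mathrm P\big(m(x)<m(y)\big)\ge\mathrm P(\hat u_x<0)=\mathrm P(a\hat u_0<x).
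$$

For $x>y$ the same reasoning gives

$$
\liminf_n\mathrm P(X_n>y)\ge\mathrm P\big(m(x)<m(y)\big)\ge\mathrm P(\hat u_x>0)=\mathrm P(a\hat u_0>x).
$$

Letting $x\to y$ in both displays shows that $X_n\rightsquigarrow a\hat u_0$.

The argument applies equally to the smallest maximizer. The smallest and largest maximizers of $W$ thus have the same law. Being ordered, they coincide almost surely. ∎

## 5 Covering Numbers

Let $N(\varepsilon,\mathcal H,L_2(Q))$ be the number of $L_2(Q)$-balls of radius $\varepsilon$ needed to cover $\mathcal H$, and fix $V\in(0,2)$. A class $\mathcal H$ is *small*, with constant $\Gamma$, if its members are bounded by $\Gamma$ and

$$
\log N(\varepsilon,\mathcal H,L_2(Q))\le\Gamma\varepsilon^{-V}
$$

for all $\varepsilon>0$ and all finitely discrete probability measures $Q$. When a class depends on $n$ or other parameters, $\Gamma$ must not depend on them. Subclasses of small classes are small, as is a single bounded function. We used three further rules.

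- Sums, differences and products of small classes are small, and so are quotients whose denominators are bounded below by a positive constant. These operations are Lipschitz on the ranges involved, so one combines nets for the two classes.
- The indicators $1\{c<s\}$, $s\in\mathbb R$, form a small class. The squared distance between two of them is the difference of their $Q$-means, so $1+\varepsilon^{-2}$ balls suffice.
- The sections $f(c\mid\cdot)$ of a small class form a small class, uniformly in $c$. To see this, take $Q$ concentrated on points with first coordinate $c$.

We quote Dudley's chaining bound combined with symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8). For a uniformly bounded class $\mathcal H$ and $s_n^2=\sup_{f\in\mathcal H}\mathbb P_nf^2$, it states that, with a universal constant,

$$
\mathrm E\sup_{f\in\mathcal H}|\mathbb G_nf|\lesssim\mathrm E\int_0^{s_n}\sqrt{1+\log N(x,\mathcal H,L_2(\mathbb P_n))}\,dx.\tag{5.1}
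$$

**Lemma 5.1** *Let $\mathcal H$ be a small class whose members vanish outside a set $A$ with $P(A)\le q$, where $q>0$. Then for all $\varepsilon>0$, with constants depending only on $\Gamma$ and $V$,*

$$
\mathrm E\sup_{f\in\mathcal H}|\mathbb G_nf|\lesssim\sqrt q,\tag{5.2}
$$

$$
\mathrm E\sup_{f\in\mathcal H,\ Pf^2<\varepsilon q}|\mathbb G_nf|\lesssim\sqrt q\,\big(\varepsilon+(nq)^{-1/2}\big)^{(2-V)/4}.\tag{5.3}
$$

**Proof.** We have $s_n^2\le\Gamma^2\mathbb P_n(A)$, so the integral in (5.1) vanishes if $\mathbb P_n(A)=0$. Otherwise, distances in $L_2(\mathbb P_n)$ are $\mathbb P_n(A)^{1/2}$ times distances in $L_2(\mathbb P_n(\cdot\mid A))$. For $x\le s_n$ the integrand is therefore $\lesssim\mathbb P_n(A)^{V/4}x^{-V/2}$. Integration and Hölder's inequality give

$$
\mathrm E\sup_{f\in\mathcal H}|\mathbb G_nf|\lesssim q^{V/4}\,(\mathrm Es_n^2)^{(2-V)/4}.\tag{5.4}
$$

Since $\mathrm Es_n^2\le\Gamma^2q$, this proves (5.2).

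Now replace $\mathcal H$ by the subclass in (5.3). Its squares form a small class, so (5.2) gives

$$
\mathrm Es_n^2\le\varepsilon q+n^{-1/2}\,\mathrm E\sup_f|\mathbb G_nf^2|\lesssim q\big(\varepsilon+(nq)^{-1/2}\big).
$$

Substituting this in (5.4) proves (5.3). ∎
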